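# On linear-size Cholesky preconditioners for a class of complex symmetric linear systems without diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Gaussian elimination can be sparsified to linear size without diagonal dominance. Let $A$ be a complex matrix with $d$ unknowns at each of $n$ nodes. Assume that, after adding a ground node if necessary, $A$ is bounded by a connected graph Laplacian, both entrywise and as a form, and that an Euler rotation $e^{-\mathrm i\theta}A$ is coercive with respect to this Laplacian, all with a constant $\kappa$. Then, for $0<\varepsilon\le 1/16$, a reordering of $A$ has a triangular factorization with error $\varepsilon$ in the energy norm and at most $n\,\varepsilon^{-C\log\log(1/\varepsilon)}$ nonzeros, where $C$ depends only on $d$ and $\kappa$. The factorization has the form $U^TU$ if $A$ is complex symmetric. The graph and its weights are arbitrary. The proof rests on a sparse approximation theorem for Schur complements, in which coercivity may be replaced by stability of the eliminated block. Convergence and semi-convergence of the preconditioned iteration follow. The results concern existence, and no fast construction is claimed.

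**Mathematics Subject Classification.** 65F08, 65F10, 65F50, 05C50.

**Keywords.** Complex symmetric linear systems, approximate Cholesky factorization, Schur complement, spectral sparsification, semi-convergence.

## 1. Introduction

We are concerned with preconditioners for the linear system

$$Ax\equiv(W+\mathrm iT)x=b, \tag{1.1}$$

where $W$ and $T$ are real symmetric matrices. Such systems describe damped structures, diffusion in the frequency domain and alternating-current networks.

When $W$ and $T$ are positive semi-definite, splitting methods such as MHSS [1] reduce (1.1) to real positive definite systems. Li and Ma [12] multiply (1.1) by $e^{-\mathrm i\theta}$ and precondition it with the Cholesky factorization of $\alpha I+\cos(\theta)W+\sin(\theta)T$, in both the non-singular and the singular case. This approach has two limitations. The exact factor may be dense even if $A$ is sparse. Also, the convergence factor cannot be made small: for $A=\operatorname{diag}(1,\mathrm i)$ it is at least $1/\sqrt2$ for all parameters. The matrix $A$ itself has a stable factorization without pivoting when $W$ and $T$ are definite [8]. One would like to know when it has an approximate factorization of linear size and any prescribed accuracy.

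For real symmetric diagonally dominant matrices, Lee, Peng and Spielman [11] proved that approximate Cholesky factors with $O(n)$ nonzeros exist. Related results cover connection Laplacians [9], directed Laplacians [6] and Schur complements onto arbitrary node sets [7]. These proofs rely on the fact that elimination preserves diagonal dominance, so that each Schur complement is again a graph and can be sparsified. This fails for (1.1). Eliminating the centre of a star with weights $1,1,\mathrm i$ already creates the weight $1/(2+\mathrm i)$, whose imaginary part is negative. It also fails for graphs with matrix weights [5, Sect. 11.2], and some simple extensions of the Laplacian class are as hard to solve as arbitrary linear systems [10].

Without diagonal dominance, two kinds of results are known. Support preconditioners [4] replace a finite element matrix by a spectrally equivalent Laplacian. This gives fast iterative solvers, but it approximates the matrix and its Schur complements only within a fixed factor. Hierarchical LU factorizations [3] and multiscale Cholesky factorizations [15] reach any accuracy $\varepsilon$, with a dependence on $\varepsilon$ much better than ours. However, they use low-dimensional geometry, and their size bounds contain powers of $\log n$.

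In this paper we show that the coercivity supplied by an Euler rotation can take the place of diagonal dominance. We assume that $A$ has $d$ unknowns per node, is bounded entrywise and as a form by a connected graph Laplacian, and becomes coercive with respect to it after a rotation (Definition 2.1). The constants below depend only on $d$ and on the constant in these bounds, and $0<\varepsilon\le1/16$.

1. After reordering, $A$ has an $\varepsilon$-accurate triangular factorization with at most $n\,\varepsilon^{-C\log\log(1/\varepsilon)}$ nonzeros (Theorem 4.1).
2. For fixed $\varepsilon$, its Schur complement onto any $k$ nodes has an $\varepsilon$-accurate approximation with $k\,(\log 2n)^{O(1)}$ nonzeros (Theorem 3.1). This also holds for indefinite $A$ if the eliminated block is stable.

The class contains finite element matrices of coercive elliptic systems on shape-regular meshes, and multiphase networks with uniformly coercive admittances on arbitrary graphs. To our knowledge, the results are new even for real symmetric matrices.

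We do not try to keep the Schur complements of $A$ inside a class closed under elimination. Instead, we expand them in non-commutative products of the components of $A$ and the Green matrix of the Laplacian. Each product can be assembled by two operations, and we show that both increase the absolute size of a matrix only slightly. The total loss depends on the number of elimination levels already performed, and not on $n$, so it is absorbed by the decreasing size of the levels.

The use of dominant subsets and level-dependent accuracies comes from [11]. The device in Lemma 3.1, which extracts a first-order term from a positive family by a signed measure of small mass, is borrowed from Pisier's estimate of the Rademacher projection [13, Chap. 2]. A related bound on entrywise absolute values, which depends on $n$, is the localization theorem of [16].

Section 2 introduces the matrix class and the method. Section 3 treats Schur complements. Sections 4 and 5 prove the factorization theorem and apply it to non-singular and singular systems. Section 6 gives examples, and Section 7 concludes.

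## 2. The sparse elimination method and its ingredients

Let $V$ be a set of $n\ge2$ nodes. We regard $A\in\mathbb C^{dn\times dn}$ as a $d\times d$ array of *components* $A^{ab}\in\mathbb C^{V\times V}$. Symmetry is not required. A scalar $V\times V$ matrix acts on each component of a vector separately. Submatrices and their inverses are padded with zeros when necessary. A matrix is *supported in* $K\subset V$ if it vanishes outside $K\times K$, and $\operatorname{nnz}$ counts nonzero entries.

A matrix is *balanced* if all its components have zero row and column sums. A real balanced scalar matrix with non-positive off-diagonal entries is an *Eulerian Laplacian*. If it is symmetric, it is a *Laplacian*. Fix the Laplacian $L$ of a connected weighted graph, and write $\|u\|_L=(u^*Lu)^{1/2}$. For balanced $X$, let $\|X\|_L$ be the least constant such that

$$|v^*Xu|\le\|X\|_L\,\|u\|_L\,\|v\|_L\qquad\text{for all }u,v .$$

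Norms without a subscript are Euclidean or spectral.

**Definition 2.1.** Let $\kappa\ge1$. A balanced matrix $A$ is *$\kappa$-dominated* if

$$|A^{ab}_{xy}|\le\kappa|L_{xy}|\quad\text{for all }a,b\text{ and }x\ne y,\qquad \|A\|_L\le\kappa. \tag{2.1}$$

It is *$\kappa$-elliptic* if, in addition, there is an angle $\theta$ such that

$$\operatorname{Re}\big(e^{-\mathrm i\theta}u^*Au\big)\ge\kappa^{-1}\|u\|_L^2\qquad\text{for all }u. \tag{2.2}$$

**Remark 2.1.** Any matrix $A_0$ has a unique balanced extension $A$ to one additional *ground node*. A non-singular $A_0$ is treated through this extension. Then (2.1) includes bounds on the row and column sums of $A_0$.

**Remark 2.2.** Suppose that $A=W+\mathrm iT$ is balanced, with $W,T\succeq0$, and satisfies the entrywise bound in (2.1). If $\kappa^{-1}L\preceq W+T\preceq\kappa L$, then $A$ is $\sqrt2\kappa$-elliptic with $\theta=\pi/4$.

From now on, $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$. For nonempty $K\subset V$ and $\bar K=V\setminus K$, put

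$$G_K=L_{\bar K\bar K}^{-1},\qquad H_K=I-G_KL,\qquad S_K=LH_K,\qquad Y_K=A-A\,A_{\bar K\bar K}^{-1}A .$$

Thus $H_Ku$ is the harmonic extension of $u|_K$. The matrices $S_K$ and $Y_K$ are the Schur complements of $L$ and $A$ onto $K$, and $S_K\preceq L$ is a connected Laplacian on $K$. For balanced $X$ and $X'$,

$$\|H_K^TXH_K\|_L\le\|X\|_L,\qquad \|XG_KX'\|_L\le\|X\|_L\|X'\|_L. \tag{2.3}$$

If $X$ is supported in $K$, then $X=H_K^TXH_K$. In this case $L$ may be replaced by $S_K$ in the definition of $\|X\|_L$.

For $K\subset K'$, let $F=K'\setminus K$ and $Z=((S_{K'})_{FF})^{-1}$. Block elimination gives

$$G_K=G_{K'}+H_{K'}ZH_{K'}^T,\qquad H_K=H_{K'}(I-ZS_{K'})=H_{K'}H_K. \tag{2.4}$$

In particular, $XZX'=XG_KX'$ if $X$ and $X'$ are supported in $K'$, so (2.3) applies to this product.

**Definition 2.2.** A set $F\subsetneq K$ is *dominant in* $K$ if

$$\sum_{g\in F\setminus\{f\}}|(S_K)_{fg}|\le\tfrac12(S_K)_{ff}\qquad\text{for all }f\in F.$$

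The set $K$ has *depth at most* $J$ if there is a chain $V=K_0\supset\dots\supset K_J=K$ in which each $K_{\ell-1}\setminus K_\ell$ is dominant in $K_{\ell-1}$.

**Lemma 2.1.** *If $|K|\ge2$, every $B\subset K$ contains a set of size at least $|B|/2$ that is dominant in $K$. Consequently, every nonempty set has depth at most $\lceil\log_2n\rceil$.*

*Proof.* Take a maximum cut of the weighted graph that $S_K$ induces on $B$. Each node sends at most half of its weight to its own side, since otherwise moving it would increase the cut. Choose the larger side. For the second claim, apply this repeatedly to the nodes that remain to be eliminated. □

We use two published results.

**Lemma 2.2** ([2]). *Let $\Psi=\sum_i\psi_i\psi_i^T$ with $\psi_i\in\mathbb R^k$, and let $0<\eta<1$. There are weights $t_i\ge0$, of which $O(k/\eta^2)$ are nonzero, such that $(1-\eta)\Psi\preceq\sum_it_i\psi_i\psi_i^T\preceq(1+\eta)\Psi$.*

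**Lemma 2.3** ([14, Thm. 1]). *Given $p$ Hermitian contractions of the same order with zero diagonal, and $0<\eta<1$, the indices can be partitioned into at most $18p/\eta^2$ sets so that the principal submatrix of each matrix on each set has largest eigenvalue less than $\eta$.*

**Algorithm 2.1** (Sparse elimination). Given a $\kappa$-elliptic $A$, a node $o$ and an accuracy $\varepsilon$, put $\delta_j=c_0\varepsilon j^{-6/5}$, where $c_0=c_0(d,\kappa)$ is small. Start with $j=1$ and $K_1=V$. While $K_j\ne\{o\}$, perform the following *stage*.

1. Put $k=|K_j|$. By Lemma 2.1, choose $\Phi\subset K_j\setminus\{o\}$, dominant in $K_j$, with $|\Phi|\ge k/4$.
2. Repeat the following *step* until at least $k/8$ nodes have been removed in this stage. Approximate $Y_{K_j}$ within $\delta_j$ by Theorem 3.1. Use Lemma 4.1 to obtain $F_j\subset\Phi\cap K_j$ and the rows of the triangular factors indexed by $F_j$. Put $K_{j+1}=K_j\setminus F_j$ and increase $j$ by one.

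Every step approximates an exact Schur complement of the original matrix, so the errors of the steps simply add.

## 3. Sparse approximation of Schur complements

In the next four lemmas all matrices are real and scalar. For balanced $X$, define a Laplacian $\Lambda(X)$ and a norm $\langle X\rangle$ by

$$u^T\Lambda(X)u=\sum_{x,y}|X_{xy}|(u_x-u_y)^2,\qquad \langle X\rangle=\max\{\|X\|_L,\|\Lambda(X)\|_L\}.$$

An Eulerian Laplacian $E$ satisfies $\Lambda(E)=E+E^T$, and hence $\langle E\rangle\le2\|E\|_L$.

The first lemma controls compression to an arbitrary node set.

**Lemma 3.1.** *Let $K\ne\emptyset$, let $X$ be balanced with $\langle X\rangle\le1$, and let $m\ge1$ be an integer. There is a balanced $X_0$, supported in $K$, with*

$$\langle X_0\rangle\le1600m^2,\qquad \|H_K^TXH_K-X_0\|_L\le2^{-m}.$$

*Proof.* We have $X=2E_1-E_2$, where $E_1=(X+\Lambda(X))/2$ and $E_2=\Lambda(X)$ are Eulerian Laplacians with $\|E_i\|_L\le1$. Let $E$ be either of them. For $|t|<1$, the Schur complement of $L+tE$ onto $K$ is

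$$f(t)=S_K+\sum_{i\ge1}(-1)^{i-1}t^i\,H_K^TE(G_KE)^{i-1}H_K .$$

By (2.3), each coefficient has norm at most one.

For $0\le t\le1/4$, the matrix $L+tE$ is an irreducible Eulerian Laplacian. Its proper principal submatrices are non-singular M-matrices, so they have non-negative inverses. Hence $f(t)$ is an Eulerian Laplacian, and $\langle f(t)\rangle\le8/3$.

Put $N=m+4$. Markov's inequality gives $|p'(0)|\le8N^2\max_{[0,1/4]}|p|$ for polynomials $p$ of degree at most $N$. By the Hahn–Banach theorem, there is a real measure $\mu$ on $[0,1/4]$, of total variation at most $8N^2$, with $\int p\,d\mu=p'(0)$ for all such $p$. Therefore

$$\Big\langle\int f\,d\mu\Big\rangle\le\frac{64}3N^2,\qquad \Big\|\int f\,d\mu-H_K^TEH_K\Big\|_L\le\frac83N^24^{-N}.$$

Combining the integrals for $E_1$ and $E_2$ multiplies these bounds by three. Finally, $N\le5m$ and $N^2\le2^N$. □

The second lemma controls multiplication across a dominant set.

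**Lemma 3.2.** *Let $F$ be dominant in $K$, and put $S=S_K$ and $Z=S_{FF}^{-1}$. Let $X,X'$ be balanced and supported in $K$, with $\langle X\rangle,\langle X'\rangle\le1$. Then:*

*(a) $\langle XZX'\rangle\le312$.*

*(b) For $0<\eta<1$, there is a balanced matrix, supported in $K$ and with $O(|K|/\eta^2)$ nonzeros, that is within $\eta$ of $XZX'$ in $\|\cdot\|_L$.*

*Proof.* Write $s_f=S_{ff}$. Since $\Lambda(X),\Lambda(X')\preceq S$ and the matrices are balanced,

$$\sum_x|X_{xf}|\le2s_f,\qquad \sum_y|X'_{gy}|\le2s_g .$$

For $f,g\in F$, let $p_{fg}=|S_{fg}|/s_f$ if $f\ne g$, and let $p_{ff}=0$. The row sums of $p$ are at most $1/2$, and $Z_{fg}s_g=\sum_{k\ge0}(p^k)_{fg}$. Thus $Z$ is non-negative and $\sum_gZ_{fg}s_g\le2$.

Put $w_{xfgy}=X_{xf}Z_{fg}X'_{gy}$. Summing over all four indices and using the symmetry of $Z$, we get

$$\sum|w_{xfgy}|(u_x-u_f)^2\le4u^TSu,\qquad \sum|w_{xfgy}|(u_y-u_g)^2\le4u^TSu. \tag{3.1}$$

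Next, expand $s_f(p^k)_{fg}$ as a sum over paths with $k$ steps. Along a path, $(u_f-u_g)^2$ is at most $k$ times the sum of the squared increments. Since $s_fp_{fg}$ is symmetric, the paths whose $i$th step is a given pair $(f',g')$ have total weight at most $2^{1-k}|S_{f'g'}|$. Hence

$$\sum|w_{xfgy}|(u_f-u_g)^2\le4\sum_{k\ge1}\sum_{f,g}s_f(p^k)_{fg}(u_f-u_g)^2\le4\sum_{k\ge1}k^22^{2-k}\,u^TSu=96\,u^TSu .$$

It follows that $\Lambda(XZX')\preceq3(4+96+4)S$. Together with (2.3), this proves (a).

For (b), balance gives $XZX'=\sum w_{xfgy}(e_x-e_f)(e_y-e_g)^T$, where the $e_x$ are coordinate vectors. This is the upper right block of $\Psi=\sum\psi_{xfgy}\psi_{xfgy}^T$, where

$$\psi_{xfgy}=|w_{xfgy}|^{1/2}\begin{bmatrix}e_x-e_f\\ \operatorname{sgn}(w_{xfgy})(e_y-e_g)\end{bmatrix}\in\mathbb R^{2|K|}.$$

By (3.1), $\Psi\preceq8\operatorname{diag}(S,S)$. Apply Lemma 2.2 with accuracy $\eta/8$ and take the upper right block. Each retained term is balanced and has at most four nonzeros. □

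Now fix $m$ and put $\Gamma=1601m^2$. For balanced $X$ supported in $K$, define the norm

$$\nu_K(X)=\min_{X_0}\big\{\langle X_0\rangle+2^m\|X-X_0\|_L\big\},$$

where $X_0$ is balanced and supported in $K$. Note that $\|X\|_L\le\nu_K(X)\le\langle X\rangle$. For $X$ supported in $K'\supset K$, Lemma 3.1 and (2.3) give

$$\nu_K(H_K^TXH_K)\le\Gamma\,\nu_{K'}(X). \tag{3.2}$$

With $Z$ as in Lemma 3.2, the decomposition $XZX'=X_0ZX_0'+X_0Z(X'-X_0')+(X-X_0)ZX'$ gives

$$\nu_K(XZX')\le\Gamma\,\nu_K(X)\,\nu_K(X'). \tag{3.3}$$

These two rules control every ordered product.

**Lemma 3.3.** *Let $K$ have depth at most $J$, where $J\ge1$. If $M_1,\dots,M_j$ are balanced and $\langle M_i\rangle\le1$, then*

$$\nu_K\big(H_K^TM_1G_KM_2\cdots G_KM_jH_K\big)\le(J\Gamma^3)^j.$$

*Proof.* Take a chain as in Definition 2.2. Write $H_\ell=H_{K_\ell}$, and let $Z_\ell$ be the matrix $Z$ of (2.4) for $K_\ell\subset K_{\ell-1}$. Then

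$$G_K=\sum_{\ell=1}^JH_{\ell-1}Z_\ell H_{\ell-1}^T .$$

Substitution produces $J^{j-1}$ terms. In each term, every gap between consecutive factors $M_i$ carries a label in $\{1,\dots,J\}$.

We claim that any such term with $j$ factors, outer factors $H_\ell^T$ and $H_\ell$, and all labels at most $\ell$, has $\nu_{K_\ell}$-norm at most $\Gamma^{3j-2}$. For $j=1$ this is (3.2).

For $j\ge2$, let $i$ be the largest label, and suppose that it occurs $p-1$ times, so that $p\ge2$. Since $H_\ell=H_{i-1}H_\ell$, the term equals

$$H_\ell^T\big(X_1Z_iX_2\cdots Z_iX_p\big)H_\ell .$$

Each $X_a$ is a term of the same kind, with outer factors $H_{i-1}^T$ and $H_{i-1}$, labels less than $i$, and $j_a$ factors, where $\sum_aj_a=j$. By induction, (3.3) and (3.2), the norm is at most

$$\Gamma\cdot\Gamma^{p-1}\prod_a\Gamma^{3j_a-2}=\Gamma^{3j-p}\le\Gamma^{3j-2}.$$

This proves the claim, and summing over the terms proves the lemma. □

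These products need not be symmetric even when all the $M_i$ are. We therefore need to sparsify non-symmetric matrices.

**Lemma 3.4.** *Let $X$ be balanced and supported in $K$, with $\langle X\rangle\le1$, and let $0<\eta<1$. There is a balanced $\tilde X$, supported in $K$, with $\|X-\tilde X\|_L\le\eta$ and $\operatorname{nnz}(\tilde X)=O(|K|\eta^{-3})$.*

*Proof.* By Lemma 2.1, there is a chain $K=K_0\supset\dots\supset K_p$ with dominant differences, $|K_\ell|\le2^{-\ell}|K|$ and $|K_p|=1$. Put $X_\ell=H_{K_\ell}^TXH_{K_\ell}$. Then $X_0=X$, and $X_p=0$ because it is balanced and supported in one node. With $S=S_{K_\ell}$ and the corresponding $Z$, (2.4) gives

$$X_\ell-X_{\ell+1}=SZX_\ell+X_\ell ZS-(SZX_\ell)ZS. \tag{3.4}$$

Let $\eta_\ell=\eta/(12(\ell+1)^2)$. By Lemma 3.1, $X_\ell$ is within $\eta_\ell$ of a balanced $X_\ell'$, supported in $K_\ell$, with $\langle X_\ell'\rangle=O(\log^2(1/\eta_\ell))$. Substituting $X'_\ell$ on the right of (3.4) causes an error of at most $3\eta_\ell$.

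Since $\langle S\rangle\le2$, Lemma 3.2 approximates each of the three resulting products within $\eta_\ell$, using $O(|K_\ell|\eta_\ell^{-3})$ nonzeros. Now sum over $\ell$. The error is at most $6\sum_\ell\eta_\ell\le\eta$, and the bound on the nonzeros follows from $\sum_\ell2^{-\ell}(\ell+1)^6<\infty$. □

**Theorem 3.1.** *Assume that $A$ is $\kappa$-dominated, that $K$ has depth at most $J$ with $J\ge1$, and that $A_{\bar K\bar K}$ is invertible with*

$$\big\|L_{\bar K\bar K}^{1/2}A_{\bar K\bar K}^{-1}L_{\bar K\bar K}^{1/2}\big\|\le\kappa. \tag{3.5}$$

*For $0<\varepsilon\le1/16$ there is a balanced $\tilde Y$, supported in $K$, such that*

$$\|Y_K-\tilde Y\|_L\le\varepsilon,\qquad \operatorname{nnz}(\tilde Y)\le|K|\,\big(2J\log(1/\varepsilon)\big)^{C\log(1/\varepsilon)}. \tag{3.6}$$

*If $A=A^T$, one may take $\tilde Y=\tilde Y^T$.*

*Proof.* The singular values of $B=L_{\bar K\bar K}^{-1/2}A_{\bar K\bar K}L_{\bar K\bar K}^{-1/2}$ lie in $[\kappa^{-1},\kappa]$. Hence

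$$\Big\|B^{-1}-\kappa^{-2}\sum_{i<q}(I-\kappa^{-2}B^*B)^iB^*\Big\|\le\kappa(1-\kappa^{-4})^q .$$

Write $G=G_K$ and $H=H_K$. Since $Y_K=H^TY_KH$, the matrix

$$Y'=H^TAH-\kappa^{-2}\sum_{i<q}H^TA\,(I-\kappa^{-2}GA^*GA)^i\,GA^*G\,AH$$

satisfies $\|Y_K-Y'\|_L\le\kappa^3(1-\kappa^{-4})^q\le\varepsilon/2$ for $q=\lceil C\log(1/\varepsilon)\rceil$.

By (2.1), the real and imaginary parts of each $A^{ab}$ have $\langle\cdot\rangle$-norm at most $2\kappa$. Let $X$ be the real or imaginary part of a component of $Y'$. Then $X$ is a linear combination of products of the kind in Lemma 3.3, with $j\le2q+1$, and the absolute values of the coefficients sum to at most $C^{2q+1}$. Thus

$$\nu_K(X)\le R:=(C_1Jm^6)^{2q+1},$$

where $C_1\ge1$ depends only on $d$ and $\kappa$.

Choose $m=\lceil C_2Jq^2\rceil$. For large $C_2$ we have

$$\log R\le3\sqrt{m/C_2}\,(\log C_1+7\log m)\le m/4,\qquad \log(8d^2/\varepsilon)\le m/4 .$$

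Hence $X$ is within $2^{-m}R\le\varepsilon/(8d^2)$ of a balanced $X_0$, supported in $K$, with $\langle X_0\rangle\le R$. Lemma 3.4 approximates $X_0$ within $\varepsilon/(8d^2)$, using at most $C|K|(R/\varepsilon)^3$ nonzeros.

Assembling the $2d^2$ real matrices gives (3.6). If $A=A^T$, replace $\tilde Y$ by $(\tilde Y+\tilde Y^T)/2$. □

**Remark 3.1.** Condition (2.2) implies (3.5) for every $K$. By Lemma 2.1, one may always take $J=\lceil\log_2n\rceil$.

A power of $1/\varepsilon$ whose exponent grows with $\kappa$ cannot be avoided in (3.6).

**Proposition 3.1.** *For every $\kappa\ge12$ there are arbitrarily small $\varepsilon$, real symmetric $\kappa$-elliptic matrices with $d=1$, and sets $K$ of depth one, such that $\|Y_K-\tilde Y\|_L\le\varepsilon$ forces $\operatorname{nnz}(\tilde Y)\ge c|K|\varepsilon^{-\sqrt\kappa/5}$.*

*Proof.* Put $\sigma=\sqrt{12/\kappa}$. Take layers $0,\dots,p$, each a copy of $\{0,1\}^p$. Let $Q_i$ be the normalized $2\times2$ Hadamard matrix acting on coordinate $i$. Let $A_0$ have diagonal blocks $2\cosh(\sigma)I$, and blocks $-Q_i$ between layers $i-1$ and $i$. The substitution $u_i=Q_1\cdots Q_iv_i$ turns $A_0$ into $\operatorname{tridiag}(-1,2\cosh\sigma,-1)\otimes I$. In particular, $A_0\succeq\sigma^2I$.

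Give the edges of $A_0$ weight one, and join each node to the ground with weight four. The grounded Laplacian lies between $4I$ and $12I$. Hence the balanced extension of $A_0$ is $\kappa$-elliptic. The non-ground nodes form a dominant set.

Let $K$ consist of the ground and the two outer layers. The block of $Y_K$ between these layers is $-\gamma Q_1\cdots Q_p$, where $\gamma=\sinh\sigma/\sinh(p\sigma)\ge2\sigma e^{-p\sigma}$. All its entries have modulus $\gamma2^{-p/2}$.

For $\varepsilon=\gamma/24$, the error in this block has spectral norm at most $\gamma/2$. So at least three quarters of each row of its approximation are nonzero. It remains to note that $2^p\ge(\sigma/(12\varepsilon))^{(\log2)/\sigma}$ and $(\log2)/\sigma>\sqrt\kappa/5$. □

## 4. Convergence and preconditioning properties for the non-singular case

Let $A$ be $\kappa$-elliptic. We may assume $\theta=0$, since a factor $e^{\mathrm i\theta/2}$ can be absorbed into each triangular factor.

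We have $u^*Y_Ku=\hat u^*A\hat u$, where $\hat u$ extends $u|_K$ and $(A\hat u)|_{\bar K}=0$. Together with $Y_K=H_K^TY_KH_K$, this gives

$$\operatorname{Re}u^*Y_Ku\ge\kappa^{-1}u^*S_Ku,\qquad \|Y_K\|_L\le\kappa+\kappa^3. \tag{4.1}$$

The next lemma performs one step of Algorithm 2.1. It is important that the fraction of nodes removed, $\delta^{3/4}$, is much larger than the error $\delta$.

**Lemma 4.1.** *There is $\delta_0=\delta_0(d,\kappa)>0$ with the following property. Let $|K|\ge2$ and $\Phi\subset K$, with $|\Phi|\ge|K|/8$. Let $X$ be balanced and supported in $K$, with*

$$\|X-Y_K\|_L\le\delta\le\delta_0,\qquad \operatorname{nnz}(X)\le r|K|,\qquad 1\le\log r\le\delta^{-1/32}.$$

*Then there are a set $F\subset\Phi$, with $F\ne K$ and $|F|\ge c\delta^{3/4}|K|$, and matrices $U_F,U_F'$ with rows in $F$ and columns in $K$, such that*

$$\big\|Y_K-Y_{K\setminus F}-U_F'^TU_F\big\|_L\le C\delta. \tag{4.2}$$

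*Both matrices annihilate constants and have at most $Cr^5$ nonzeros per row. For a suitable ordering of $F$, their $F\times F$ blocks are non-singular and upper triangular. If $X=X^T$, then $U_F'=U_F$.*

*Proof.* Write $S=S_K$ and $Y=Y_K$. By Lemma 2.2, there is a Laplacian $\tilde S$ with $\frac12S\preceq\tilde S\preceq\frac32S$ and $\operatorname{nnz}(\tilde S)\le C_0|K|$.

*Choice of $F$.* Discard the nodes that have more than $32r$ nonzeros in their rows of $X$, more than $32r$ in their columns of $X$, or more than $32C_0$ in their row of $\tilde S$. At least $|K|/32$ nodes of $\Phi$ remain. They contain an independent set $F_0$ of the graph of $\tilde S$ with $|F_0|\ge c|K|$.

The matrix $D=\tilde S_{F_0F_0}$ is positive and diagonal. By (4.1), for small $\delta_0$, the matrix $\hat X=D^{-1/2}X_{F_0F_0}D^{-1/2}$ has norm at most $C$ and Hermitian part at least $cI$.

The $d\times d$ diagonal node blocks of $\hat X$ have the same properties. So all their pivots have real part at least $c$, and all their Schur complements are bounded. Consequently, the block diagonal of $\hat X$ equals $\Delta'^T\Delta$, where $\Delta$ and $\Delta'$ are block diagonal and upper triangular, and they and their inverses have norm at most $C$. We take $\Delta'=\Delta$ if $X=X^T$.

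Every component of $E=\Delta'^{-T}\hat X\Delta^{-1}-I$ has zero diagonal. Apply Lemma 2.3, after scaling, to both signs of the Hermitian real and imaginary parts of these components. The largest set $F$ of the partition satisfies

$$\|E_{FF}\|\le\eta:=\delta^{3/8},\qquad |F|\ge c\eta^2|K| .$$

Restrict $D,\Delta,\Delta',E$ to $F$, and put $\Theta=\Delta D^{1/2}$ and $\Theta'=\Delta'D^{1/2}$. Then

$$X_{FF}=\Theta'^T(I+E)\Theta. \tag{4.3}$$

*The elimination rows.* For a matrix $P$ with rows in $F$ that annihilates constants, write

$$[P]=\sup\{\|D^{1/2}Pu\|:u^*Su\le1\}.$$

Exact elimination gives

$$Y_K-Y_{K\setminus F}=P_*'^TY_{FF}P_*,\qquad P_*=Y_{FF}^{-1}Y_{FK}, \tag{4.4}$$

where $P_*'$ is defined in the same way from $Y^T$. Put $P_\infty=X_{FF}^{-1}X_{FK}$. By (4.1),

$$[P_*]\le C,\qquad [P_\infty-P_*]\le C\delta,\qquad \|D^{-1/2}(X-Y)_{FF}D^{-1/2}\|\le2\delta. \tag{4.5}$$

Define

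$$P_0=D^{-1}\tilde S_{FK},\qquad P_{t+1}=P_t+(\Theta'^T\Theta)^{-1}(X_{FK}-X_{FF}P_t).$$

Each $P_t$ annihilates constants and has the identity as its $F\times F$ block. Since $\tilde S_{KF}D^{-1}\tilde S_{FK}\preceq\tilde S$, we have $[P_0]\le C$. By (4.3),

$$\Theta(P_{t+1}-P_\infty)=-E\,\Theta(P_t-P_\infty).$$

As $\eta^3\le\delta$, it follows that

$$[P_3-P_*]\le C\delta. \tag{4.6}$$

The matrix $P_3$ has at most $Cr^3$ nonzeros per row. Construct $P_3'$ from $X^T$ in the same way.

*The pivot block.* Join two nodes of $F$ if their distance in the undirected node graph of $E$ is at most two. Colour the resulting graph properly with at most $Cr^2$ colours, and order $F$ by colour.

Let $M$ be supported on this graph and on the diagonal node blocks. Let $M^+$ be its strictly upper triangular part plus half its diagonal, and put $M^-=M-M^+$. Repeated bisection of the list of colours writes the part of $M$ above the colour classes as a sum of $O(\log r)$ matrices, each a direct sum of submatrices of $M$. Within a colour class, $M$ has only $d\times d$ diagonal blocks. Hence

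$$\|M^\pm\|\le\tau\|M\|,\qquad \tau=C\log r\le C\delta^{-1/32}.$$

Put $E_2=E^-E^+$, $R=I+E^+-E_2^+$ and $R'^T=I+E^--E_2^-$. Then

$$R'^TR-(I+E)=-E^-E_2^+-E_2^-E^++E_2^-E_2^+ ,$$

and so

$$\|R'^TR-(I+E)\|\le2\tau^4\eta^3+\tau^6\eta^4\le C\delta. \tag{4.7}$$

The matrices $R$ and $R'$ are upper triangular, with at most $Cr^2$ nonzeros per row. For small $\delta_0$ they are within $1/2$ of the identity.

Finally, set $U_F=R\Theta P_3$ and $U_F'=R'\Theta'P_3'$. Then (4.3)–(4.7) give (4.2). If $X=X^T$, the primed and unprimed constructions coincide. □

We can now prove the main result.

**Theorem 4.1.** *Assume that $A$ is $\kappa$-elliptic, with $d$ unknowns at each of $n$ nodes. Let $o$ be any node, and let $0<\varepsilon\le1/16$. There are an ordering of the nodes, with $o$ last, and upper triangular matrices $U,U'$ annihilating constants, such that*

$$\|A-U'^TU\|_L\le\varepsilon,\qquad \operatorname{nnz}(U)+\operatorname{nnz}(U')\le n\,\varepsilon^{-C\log\log(1/\varepsilon)}. \tag{4.8}$$

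*Here $C$ depends only on $d$ and $\kappa$. The last $d$ rows of $U$ and $U'$ vanish, and their other diagonal entries are nonzero. If $A=A^T$, then $U'=U$.*

*Proof.* Run Algorithm 2.1, and write $k_j=|K_j|$ and $\lambda_j=\log(1/\delta_j)$.

At any time during a stage, the nodes removed in that stage form a subset of its dominant set $\Phi$. Each completed stage reduces the number of nodes by a factor of at most $7/8$. Thus $K_j$ has depth at most

$$J_j=\min\{j,\ 1+\lfloor8\log(n/k_j)\rfloor\}.$$

Theorem 3.1 gives a $\delta_j$-approximation of $Y_{K_j}$ with at most $r_jk_j$ nonzeros, where $r_j=(2J_j\lambda_j)^{C\lambda_j}$.

Since $\log J_j\le\lambda_j$, we have $\log r_j\le C\lambda_j^2\le\delta_j^{-1/32}$ if $c_0$ is small. Also, $|\Phi\cap K_j|\ge k_j/8$ before every step. So Lemma 4.1 applies at every step, and the algorithm terminates.

Stack the matrices $U_{F_j}$ and append $d$ zero rows to obtain $U$. Form $U'$ in the same way. Both matrices are upper triangular. Since $Y_V=A$ and $Y_{\{o\}}=0$, summing (4.2) gives

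$$\|A-U'^TU\|_L\le C\sum_j\delta_j\le\varepsilon$$

for small $c_0$.

It remains to count the nonzeros. From $k_{j+1}\le(1-c\varepsilon^{3/4}j^{-9/10})k_j$ we obtain

$$k_j\le Cn\exp(-c\varepsilon^{3/4}j^{1/10}).$$

For $a\ge1$ and $x\ge0$ we have $(1+8x)^ae^{-x/2}\le(16a)^a$. Taking $x=\log(n/k_j)$ gives $k_jr_j^5\le\sqrt{nk_j}\,(2\lambda_j)^{C\lambda_j}$. Therefore

$$\operatorname{nnz}(U)+\operatorname{nnz}(U')\le Cn\sum_{j\ge1}\exp(-c\varepsilon^{3/4}j^{1/10})\,(2\lambda_j)^{C\lambda_j}.$$

For $j\le\varepsilon^{-15}$ we have $\lambda_j\le C\log(1/\varepsilon)$, so these terms sum to at most $\varepsilon^{-C\log\log(1/\varepsilon)}$. For $j>\varepsilon^{-15}$ we have $\varepsilon^{3/4}j^{1/10}\ge j^{1/20}$ and $\lambda_j\le C\log j$, so the remaining sum is bounded independently of $\varepsilon$. This proves (4.8). □

**Corollary 4.1.** *Assume that the balanced extension of $A_0$ is $\kappa$-elliptic, and let $L_0$ be $L$ with the ground node deleted. Let $0<\varepsilon\le1/(16\kappa)$ and $\rho=\kappa\varepsilon/(1-\kappa\varepsilon)$. After reordering, there is a preconditioner $M$ whose two triangular factors satisfy the size bound in (4.8), such that the iteration*

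$$x^{(k+1)}=x^{(k)}+M^{-1}(b-A_0x^{(k)})$$

*satisfies*

$$\|x^{(k)}-A_0^{-1}b\|_{L_0}\le\rho^k\|x^{(0)}-A_0^{-1}b\|_{L_0}.$$

*All eigenvalues of $M^{-1}A_0$ lie in the disk $|z-1|\le\rho$.*

*Proof.* Take $o$ to be the ground node, and delete its rows and columns from $U$ and $U'$. The product $M$ of the resulting factors satisfies $\|L_0^{-1/2}(M-A_0)L_0^{-1/2}\|\le\varepsilon$. By (2.2), $\|L_0^{1/2}M^{-1}L_0^{1/2}\|\le(\kappa^{-1}-\varepsilon)^{-1}$. Now use $I-M^{-1}A_0=M^{-1}(M-A_0)$. □

## 5. Semi-convergence and preconditioning properties for the singular case

Now let the system matrix $A$ itself be balanced and $\kappa$-elliptic. By (2.2), its null space is the $d$-dimensional space of componentwise constant vectors. Its range consists of the vectors whose components each sum to zero.

**Theorem 5.1.** *Assume that $A$ is $\kappa$-elliptic, and let $\varepsilon$ and $\rho$ be as in Corollary 4.1. Replace the last $d$ diagonal entries of both factors in Theorem 4.1 by ones, and let $M$ be the resulting product. For every $b\in\operatorname{range}(A)$ and every $x^{(0)}$, the iteration*

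$$x^{(k+1)}=x^{(k)}+M^{-1}(b-Ax^{(k)})$$

*converges to the solution $x$ with $x_o=x_o^{(0)}$, and*

$$\|x^{(k)}-x\|_L\le\rho^k\|x^{(0)}-x\|_L .$$

*The matrix $M^{-1}A$ has a semisimple zero eigenvalue of multiplicity $d$. Its other eigenvalues lie in the disk $|z-1|\le\rho$.*

*Proof.* Put $\tilde A=U'^TU$. Since the last $d$ rows of the factors vanish, $M=\tilde A+\Pi_o$, where $\Pi_o$ is the coordinate projection onto the node $o$.

Let $z=M^{-1}Au$. Summing $Mz=Au$ over the nodes gives $z_o=0$. Hence $\tilde A(u-z)=(\tilde A-A)u$, and (2.2) and (4.8) yield $\|u-z\|_L\le\rho\|u\|_L$.

Thus $I-M^{-1}A$ fixes the constant vectors and contracts the complementary invariant subspace $\{u:u_o=0\}$. On this subspace $\|\cdot\|_L$ is a norm, and all the assertions follow. □

## 6. Examples

We verify Definition 2.1 for three families. No numerical experiments are reported.

**Example 1** (Elliptic systems). Consider continuous Lagrange elements of fixed degree on a connected shape-regular simplicial mesh, for the form

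$$\mathfrak a(u,v)=\int_\Omega\big(a(x)\nabla u:\nabla\bar v+\beta(x)u\cdot\bar v\big)\,dx,\qquad u,v:\Omega\to\mathbb C^d.$$

Any Dirichlet conditions are imposed on all components. Suppose that $\|a\|\le a_\tau$ and $\|\beta\|\le\beta_\tau$ on each element $\tau$, with $a_\tau>0$. Suppose also that, for some $\theta$ and $\gamma>0$, all finite element functions satisfy

$$\operatorname{Re}\big(e^{-\mathrm i\theta}\mathfrak a(u,u)\big)\ge\gamma\sum_\tau\int_\tau\big(a_\tau|\nabla u|^2+\beta_\tau|u|^2\big)\,dx. \tag{6.1}$$

Construct $L$ as follows. Join all pairs of nodes of $\tau$ with weight $a_\tau|\tau|h_\tau^{-2}$, where $h_\tau$ is the diameter of $\tau$. Join all pairs among these nodes and the ground with additional weight $\beta_\tau|\tau|$. Identify the Dirichlet nodes with the ground, and omit the ground if it is isolated.

Scaling to a reference element shows that $\|u\|_L^2$ is equivalent to the sum in (6.1), and that (2.1) holds. So $\kappa$ depends only on $\gamma$, $d$, the space dimension, the degree and the shape regularity. It does not depend on the grading of the mesh or on the values of $a_\tau$ and $\beta_\tau$. For clamped linear elasticity with uniformly bounded and positive moduli, with or without hysteretic damping, (6.1) follows from Korn's inequality.

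**Example 2** (Multiphase networks). On any connected graph, let

$$v^*Au=\sum_{\{x,y\}}(v_x-v_y)^*\,\mathcal Y_{xy}\,(u_x-u_y),$$

with nonzero $d\times d$ admittances $\mathcal Y_{xy}$. Suppose that, for one angle $\theta$, the Hermitian part of every $e^{-\mathrm i\theta}\mathcal Y_{xy}$ is at least $\kappa^{-1}\|\mathcal Y_{xy}\|I$. Then $A$ is $\kappa$-elliptic for the weights $\|\mathcal Y_{xy}\|$. The admittances need not commute, and their norms may vary arbitrarily.

**Example 3** (The test problems of [12]). The structural dynamics matrix there is $h^2[(1+0.02\mathrm i)\mathcal K+(10\pi\mathrm i-\pi^2)I]$, where $\mathcal K$ is the five-point Dirichlet Laplacian. One may take $L_0=h^2(\mathcal K+I)$, $\theta=\pi/4$ and $\kappa=33$. For the positively shifted Helmholtz problem and the singular periodic problem, one may use $W+T$ as the comparison matrix, with $\theta=\pi/4$ and $\kappa=\sqrt2$.

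## 7. Conclusions

Domination by a graph Laplacian, together with coercivity after an Euler rotation, is enough for triangular factorizations of linear size and any fixed accuracy. This covers complex symmetric, non-symmetric and vector-valued problems on arbitrary weighted graphs, including singular problems whose null space consists of constants.

The constants produced by the proof are large, and we have not bounded the cost of finding the factors. Three questions remain open: whether the factors can be computed in nearly linear time, whether the bound in (4.8) can be made polynomial in $1/\varepsilon$, and whether the dependence on the depth in (3.6) is necessary for systems.
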